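# Exact Mean-Square Analysis of the Delayed Block LMS Algorithm Without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pipelining with $D$ delays and processing blocks of $L$ samples speed up an $N$-tap least-mean-square (LMS) filter by a factor $S=(D+1)L$. The known step-size bound for the resulting delayed block LMS (DBLMS) algorithm, $2/(N+2S)$ for white input of unit power, is a first-order approximation that assumes independent regressors. We show that the second moments obey an exact closed equation whenever $DL$ covers the memory of the regressors. For a tapped delay line with white input, this means $DL\ge N-1$. A necessary and sufficient stability condition, the learning curve and the misadjustment follow, with neither approximation nor the independence assumption. For a white Gaussian delay line with arbitrary $N$, $D$ and $L$, the critical step size is proved to be of order $1/(N+S)$. As $S/N$ grows, it is asymptotic to $(2/L)\sin(\pi/(4D+2))$, which exceeds the earlier estimate by a factor between $\pi/2$ and $2$.

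**Index Terms**—Convergence, DBLMS, independence assumption, mean-square error (MSE), stability, step size.

## I. Introduction

The coefficient update loop limits the sample rate of an LMS adaptive filter. The delayed LMS (DLMS) algorithm [2] relaxes this limit by pipelining, and the block LMS (BLMS) algorithm [3] by parallel processing. Both reduce the usable step size. Khan and Gustafsson [1] combined them into the DBLMS algorithm and estimated its critical effective step size as

$$\mu_{\rm KG}=\frac{2}{(\rho N+2(D+\rho)L)\sigma^2}. \tag{1}$$

Here $\sigma^2$ and $\rho\sigma^4$ are the mean and the mean square of the input eigenvalues. The derivation uses several first-order approximations. It also treats successive regressors as independent, although in a tapped delay line they share $N-1$ samples.

Under the independence assumption, the two special cases are well understood. For DLMS, Kabal [4] studied the mean coefficients, and mean-square conditions were given in [2], [5], [6]. Recently, Khan [7] solved the white Gaussian case with $L=1$ exactly. For BLMS, Feuer [8] gave a mean-square bound, and Valeyre [9] gives the exact bound for Gaussian regressors of any covariance.

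Less is known without that assumption. Florian and Feuer [10] analyzed a two-tap LMS filter exactly. Douglas and Pan [11] automated such calculations, but the number of equations restricts them to short filters. General results for dependent data, such as [12], [13] and, with delays, [14], prove stability for sufficiently small steps and do not locate the stability boundary.

In this paper, we show that the adaptation delay itself makes an exact analysis possible. Exploiting the independence of well-separated samples of a finite-memory process is an old idea; see, e.g., [15]. In DBLMS, however, successive gradients still share data, and we account for their correlation exactly. Our criterion adapts the loop gain operator that Bamieh and Filo [16] used for temporally independent multiplicative noise. The contributions are:

- The exact learning curve (12), stability condition (14) and misadjustment (15), for white or coloured input whose memory is covered by the delay. The independence model is included for all $N$, $D$ and $L$, and there (18) replaces (1).
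- Scalar bounds (20)–(22) for the tapped delay line with $DL\ge N-1$. They show that even the exact independence theory can overestimate the critical step size by a fraction that does not vanish for long filters.
- The order (23) of the critical step size of the white Gaussian delay line for all $N$, $D$ and $L$, and its exact asymptotic value (24) for large speedups.

Section II reviews the known bounds. Section III sets up the algorithm, and Section IV contains the convergence results. Section V compares them with (1), and Section VI concludes. The longer proofs are in the appendices.

## II. LMS and Related Algorithms

The bounds in this section assume independent Gaussian regressors with covariance $R$ and eigenvalues $\lambda_i$. Throughout, $\mu$ is the effective step size, denoted $\hat\mu$ in [1].

### A. The LMS Algorithm

LMS ($D=0$, $L=1$) is mean-square stable if and only if all $\mu\lambda_i<1$ and $\sum_i\mu\lambda_i/(2-2\mu\lambda_i)<1$ [17]. For $R=I$, this is $\mu<2/(N+2)$.

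### B. The DLMS Algorithm

For DLMS ($L=1$) with $R=I$, the first-order bound is $2/(N+2+2D)$ [2]. The exact bound [7] is the root of a trigonometric equation, and equals $\mu_*(N+1)$ in the notation of Section III-B.

### C. The BLMS Algorithm

For BLMS ($D=0$) with $R=I$, the bound is $2/(N+L+1)$ [8], [9].

## III. The DBLMS Algorithm

### A. Signal Model and Coefficient Update

Let $N\ge2$. The observed plant output is $d_n=\mathbf x_n^T\mathbf w^o+z_n$. The noise $z_n$ is i.i.d. and independent of the input, with zero mean and variance $\sigma_z^2>0$. The regressors are

$$\mathbf x_n=\sum_{j=0}^{m}B_j\boldsymbol\epsilon_{n-j},\qquad R=\mathbb E[\mathbf x_n\mathbf x_n^T]\succ0. \tag{2}$$

The $B_j$ are fixed real matrices. The entries of the innovations $\boldsymbol\epsilon_n$ are i.i.d., with first four moments $0,1,0,\nu$, where $\nu<\infty$. We call $m$ the memory. The model includes:

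- the *independence model*, with i.i.d. Gaussian $\mathbf x_n$ and $m=0$;
- the *white delay line*, $\mathbf x_n=[x_n,\dots,x_{n-N+1}]^T$ with $x_n=\epsilon_n$, for which $R=I$ and $m=N-1$;
- a delay line fed by a moving average of order $m'$, for which $m=N-1+m'$.

For white input of power $\sigma^2$, replace $\mu$ by $\mu\sigma^2$.

Block $k$ consists of the times $kL,\dots,kL+L-1$. Let $X_k$ have the regressors of this block as rows, and define $\mathbf d_k$, $\mathbf z_k$ likewise. From deterministic $\mathbf w_0,\dots,\mathbf w_D$, the algorithm computes

$$\mathbf w_{k+1}=\mathbf w_k+\mu X_{k-D}^T\mathbf e_{k-D}\quad(k\ge D),\qquad \mathbf e_k=\mathbf d_k-X_k\mathbf w_k. \tag{3}$$

Put $\mathbf v_k=\mathbf w_k-\mathbf w^o$ and $U_n=\mathbf x_n\mathbf x_n^T-R$. Let $H_k=X_k^TX_k-LR$, the sum of the $U_n$ over block $k$. Then

$$\mathbf v_{k+1}=\mathbf v_k-\mu LR\,\mathbf v_{k-D}+\mu\boldsymbol\eta_{k-D},\qquad \boldsymbol\eta_k=-H_k\mathbf v_k+X_k^T\mathbf z_k. \tag{4}$$

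The algorithm is called *stable* if $\sup_k\mathbb E\|\mathbf v_k\|^2<\infty$ for every initialization. The critical step size $\mu_{\rm crit}$ is the supremum of the $\bar\mu$ for which it is stable on all of $(0,\bar\mu)$. The block MSE is $\xi_k=\mathbb E\|\mathbf e_k\|^2/L$, and the misadjustment is $M=\lim_k\xi_k/\sigma_z^2-1$.

### B. The Deterministic Loop

Define polynomials $g_k(a)$ by

$$g_k=0\ \ (k\le D),\qquad g_{D+1}=1,\qquad g_{k+1}=g_k-ag_{k-D}\ \ (k>D), \tag{5}$$

and let $G_k=g_k(\mu LR)$. If $\bar{\mathbf v}_k$ solves (4) without the term $\boldsymbol\eta$, then

$$\mathbf v_k=\bar{\mathbf v}_k+\mu\sum_{j\ge0}G_{k-j}\boldsymbol\eta_j. \tag{6}$$

The transfer function of $g$ is $1/(z^{D+1}-z^D+a)$. All its poles lie in the open unit disc if and only if [4], [18]

$$0<a<a_D=2\sin\frac{\pi}{4D+2}. \tag{7}$$

Thus $g$ decays exponentially under (7), and is not square summable for $a\ge a_D$. Note that $\pi/2\le(D+1)a_D\le2$.

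**Lemma 1.** *Under (7), let $\gamma_h=\sum_kg_{k+h}g_k$, $\theta=\arcsin(a/2)$ and $\varphi=\pi/4-(D+\frac12)\theta$. Then*

$$\gamma_h=\frac{\cos(\varphi+2|h|\theta)}{2a\cos\theta\sin\varphi},\qquad |h|\le D+1. \tag{8}$$

*Proof.* The $\gamma_h$ are the covariances of a stable autoregression. They are therefore the unique solution of the Yule–Walker equations

$$\gamma_{h+1}-\gamma_h=-a\gamma_{D-h}\quad(0\le h\le D),\qquad \gamma_0-\gamma_1+a\gamma_{D+1}=1.$$

Formula (8) satisfies the first set because $\sin(\varphi+(2h+1)\theta)=\cos(\varphi+2(D-h)\theta)$. The last equation then reads $a(\gamma_D+\gamma_{D+1})=1$. It holds because $\cos(\varphi+(2D+1)\theta)=\sin\varphi$. ∎

This trigonometric solution of the lag equations also appears in [7]. With $a=\mu L$, define

$$f(\mu)=L\mu^2\gamma_0=\frac{\mu}{2\cos\theta\tan\varphi}, \tag{9}$$

and set $f=\infty$ for $\mu\ge a_D/L$. On $(0,a_D/L)$, $f$ increases strictly from $0$ to $\infty$. For $K>0$, let $\mu_*(K)$ be the root of $Kf(\mu)=1$.

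For $D\ge1$, concavity of the sine and $(2D+1)a_D\ge3$ give

$$\cos\theta\tan\varphi\ge\varphi\cos\theta\ge\tfrac14(2D+1)(a_D-a)\ge\tfrac34(1-a/a_D).$$

Hence

$$\mu_*(K)\ge\frac1{2K/3+L/a_D},\qquad D\ge1. \tag{10}$$

### C. Closure of the Second Moments

For a deterministic matrix $C$, let $\mathcal T_h(C)=\mathbb E[H_hCH_0]$. This map depends only on the input moments up to order four. It vanishes for $|h|>p$, where $p=\lceil m/L\rceil$.

**Lemma 2.** *If $DL\ge m$, then $\mathbf v_k$ is square integrable and independent of $(X_k,\mathbf z_k)$. Moreover, $\mathbb E\boldsymbol\eta_k=0$ and*

$$\mathbb E[\boldsymbol\eta_k\boldsymbol\eta_j^T]=\mathcal T_{k-j}\big(\mathbb E[\mathbf v_k\mathbf v_j^T]\big)+\delta_{kj}\sigma_z^2LR. \tag{11}$$

*Proof.* Call an innovation *new* if its time is at least $kL-m$, and *old* otherwise. The matrix $X_k$ involves only new innovations. By (3), $\mathbf v_0,\dots,\mathbf v_k$ involve only data from before time $(k-D)L\le kL-m$. This proves the independence. Square integrability follows by induction, and then $\mathbb E\boldsymbol\eta_k=0$.

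It suffices to prove (11) for $j\le k$, the other case being its transpose. The difficulty is that $H_j$ may depend on $\mathbf v_k$. Condition on the old innovations and on all the noise, which fixes $\mathbf v_k$ and $\mathbf v_j$.

Each entry of $H_k$ is a centred quadratic form in the new innovations. Since third moments vanish, it is orthogonal to every affine function of them. The matrix $H_j$ is such an affine function plus a quadratic part $H_j'$, whose coefficients do not depend on the conditioning. Thus the conditional expectation of $H_kCH_j$ is the deterministic matrix $\mathbb E[H_kCH_j']$, which must equal $\mathcal T_{k-j}(C)$. Taking $C=\mathbf v_k\mathbf v_j^T$ and averaging gives the first term of (11).

The cross term $H_k\mathbf v_k\mathbf z_j^TX_j$ has zero conditional mean, since $X_j$ is affine in the new innovations. The other cross term has zero mean, since $\mathbf z_k$ is independent of its remaining factors. The product of the noise terms gives $\delta_{kj}\sigma_z^2LR$. ∎

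## IV. Convergence of the DBLMS Algorithm

### A. Transient-State Analysis

Assume $DL\ge m$. Let $P(k,l)=\mathbb E[\mathbf v_k\mathbf v_l^T]$, where all such kernels are taken to be zero at negative indices. By (6) and Lemma 2,

$$
\begin{aligned}
P(k,l)&=\bar{\mathbf v}_k\bar{\mathbf v}_l^T+\sigma_z^2\mu^2L\sum_{j\ge0}G_{k-j}RG_{l-j}+(\mathcal MP)(k,l),\\
(\mathcal MP)(k,l)&=\mu^2\sum_{i,j}G_{k-i}\,\mathcal T_{i-j}(P(i,j))\,G_{l-j},\\
\xi_k&=\sigma_z^2+\operatorname{tr}[RP(k,k)].
\end{aligned}\tag{12}
$$

Only $i<k-D$ and $j<l-D$ contribute to $\mathcal MP$. Hence (12) is an explicit recursion for the exact learning curve.

### B. Steady-State Analysis

Let $\mathcal V$ be the space of real $N\times N$ matrix sequences $C=(C_h)_{|h|\le p}$ with $C_{-h}=C_h^T$. Its dimension is $N(N+1)/2+pN^2$. We give it the inner product $\langle C,C'\rangle=\sum_h\operatorname{tr}[C_h^TC'_h]$. For symmetric $A$, let $\delta A$ be the sequence equal to $A$ at lag zero and to zero elsewhere.

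For $\mu L\lambda_{\max}<a_D$, define operators on $\mathcal V$ by

$$(\mathcal TC)_h=\mathcal T_h(C_h),\qquad(\mathcal GQ)_h=\sum_{|j|\le p}\sum_lG_{l+h-j}Q_jG_l,\qquad\mathcal K=\mu^2\mathcal G\mathcal T. \tag{13}$$

Let $r(\mu)$ be the spectral radius of $\mathcal K$, and put $Z=\mu^2L\,\mathcal G(\delta R)$.

**Theorem 1.** *Let the input satisfy (2) with $DL\ge m$. For $\mu>0$, DBLMS is stable if and only if*

$$\mu L\lambda_{\max}<a_D\quad\text{and}\quad r(\mu)<1. \tag{14}$$

*In that case, for every initialization,*

$$M=\operatorname{tr}\big[R\,\big((\mathrm{Id}-\mathcal K)^{-1}Z\big)_0\big]. \tag{15}$$

*Otherwise, $\xi_k\to\infty$ for every initialization.*

*Proof.* We first record a positivity property, assuming $\mu L\lambda_{\max}<a_D$. Let $\mathcal C\subset\mathcal V$ be the convex cone of sequences $C_h=\mathbb E[\mathbf u_{k+h}\mathbf u_k^T]$ with $\mathbf u$ wide-sense stationary. On this cone, $\|C\|\le\sqrt{2p+1}\operatorname{tr}C_0$. If $\mathbf u$ is chosen independent of the input, then $\mathcal KC$ is the correlation sequence of $\mu\sum_jG_{k-j}H_j\mathbf u_j$. So $\mathcal K$ preserves $\mathcal C$.

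Let $\hat G(\omega)$ be the frequency response of $G$. The sequence $Z$ comes from the spectral density $\mu^2L\hat GR\hat G^*$, which is uniformly positive definite. Hence there is $\varepsilon>0$ such that $Z\pm\varepsilon C\in\mathcal C$ whenever $\|C\|\le1$. Applying $\mathcal K^q$ to both sequences and subtracting gives

$$\|\mathcal K^q\|\le c\operatorname{tr}(\mathcal K^qZ)_0, \tag{16}$$

with $c$ independent of $q$. Therefore $\sum_q\operatorname{tr}(\mathcal K^qZ)_0$ is finite if and only if $r(\mu)<1$.

Now let $\mu>0$ be arbitrary. By the same construction, $\mathcal M$ preserves positive semidefinite kernels. It commutes with time shifts, and $\mathcal M^q$ produces kernels that vanish for $k<q(D+1)$. Let $P^{\rm in}$ and $P^z$ be the results of applying $\sum_{q\ge0}\mathcal M^q$ to the kernels $\bar{\mathbf v}_k\bar{\mathbf v}_l^T$ and $\mu^2LG_kRG_l$. Iterating (12) gives a sum of positive semidefinite matrices,

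$$P(k,k)=P^{\rm in}(k,k)+\sigma_z^2\sum_{l\le k}P^z(l,l). \tag{17}$$

If $\mu L\lambda_{\max}\ge a_D$, then $G$ is not square summable. The term $q=0$ of $P^z$ already makes the trace of (17) diverge.

Otherwise, $G$ and $\bar{\mathbf v}$ decay exponentially. For a positive semidefinite kernel $F$ with $\sum_k\operatorname{tr}F(k,k)<\infty$, put $(\Sigma F)_h=\sum_kF(k+h,k)$. Absolute convergence gives $\Sigma\mathcal MF=\mathcal K\Sigma F$. Hence

$$\sum_lP^z(l,l)=\sum_q(\mathcal K^qZ)_0 .$$

If $r(\mu)\ge1$, the trace of this sum is infinite, and $\xi_k\to\infty$. If $r(\mu)<1$, the sum equals $((\mathrm{Id}-\mathcal K)^{-1}Z)_0$. The same argument then makes $P^{\rm in}(k,k)$ summable, so it tends to zero. This proves stability and (15). ∎

### C. Independent Regressors

For $m=0$, Theorem 1 holds for every delay and reduces to a scalar condition.

**Corollary 1.** *In the independence model, let $f_i=f(\mu\lambda_i)$. For all $N$, $D$ and $L$, DBLMS is stable if and only if*

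$$f_i<1\ \text{ for all }i\qquad\text{and}\qquad \Theta=\sum_{i=1}^N\frac{f_i}{1-f_i}<1. \tag{18}$$

*In that case, $M=\Theta/(1-\Theta)$. For $R=I$, the critical step size is $\mu_*(N+1)$.*

*Proof.* Here $p=0$ and $\mathcal T_0(C)=L(RCR+\operatorname{tr}[RC]R)$. In an eigenbasis of $R$, the operator $\mathcal K$ preserves diagonal matrices. On the coordinates $y_i=\lambda_iC_{ii}$ it acts as $y_i\mapsto f_i(y_i+\sum_jy_j)$, and $Z$ has coordinates $f_i$.

The nonnegative series $\sum_q\mathcal K^qZ$ converges exactly when $y_i=f_i(1+y_i+\sum_jy_j)$ has a nonnegative solution. This is condition (18), and the solution has $\sum_iy_i=\Theta/(1-\Theta)$. ∎

Corollary 1 contains all the exact bounds of Section II.

### D. Tapped Delay Line

Define

$$K_-=N+\nu-2,\qquad K_+=K_-+\lceil N/2\rceil-1. \tag{19}$$

For Gaussian input, these are $N+1$ and $\lceil3N/2\rceil$.

**Theorem 2.** *Consider the white delay line with $DL\ge N-1$.*

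*(a) The equation $r(\mu)=1$ has exactly one root in $(0,a_D/L)$. This root is $\mu_{\rm crit}$, and DBLMS is stable if and only if $\mu<\mu_{\rm crit}$.*

*(b) We have $K_-f\le r\le K_+f$, and thus*

$$\mu_*(K_+)\le\mu_{\rm crit}\le\mu_*(K_-). \tag{20}$$

*(c) For Gaussian input, also*

$$\mu_{\rm crit}\le\mu_*(K_G),\qquad K_G=\frac{4N}{3}\Big(1-\frac{N}{(2D+1)L}\Big). \tag{21}$$

*(d) For $\mu<\mu_{\rm crit}$,*

$$M_0\le M\le M_0\Big(1+\frac{Nf^2}{2(1-r)^2}\Big),\qquad M_0=\frac{Nf}{1-K_-f}. \tag{22}$$

The proof is in Appendix A. For Gaussian input, (10) and (20) give the simple safe choice $\mu\le1/(N+1+L/a_D)$.

### E. Arbitrary Delay and Block Size

Lemma 2 does not apply when $DL<N-1$. The next result, proved in Appendices B and C, has no such restriction.

**Theorem 3.** *For the white Gaussian delay line and all $N\ge2$, $D\ge0$, $L\ge1$,*

$$\frac1{100N+L/a_D}\le\mu_{\rm crit}\le\frac{22}{N+S}, \tag{23}$$

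*where $S/2\le L/a_D\le2S/\pi$. Moreover, uniformly in $N$, $D$ and $L$,*

$$\mu_{\rm crit}L/a_D\to1\qquad\text{as }S/N\to\infty. \tag{24}$$

## V. Results and Discussion

### A. Stability Analysis

Table I evaluates (20) and (21) for the white Gaussian delay line. The bounds are rounded outwards, and no simulation is involved.

**Table I. Critical step size, in units of $10^{-3}$.**

| $N$ | $D$ | $L$ | Estimate (1) | Lower bound | Upper bound |
|---|---|---|---|---|---|
| 4 | 3 | 4 | 55.6 | 78.4 | 82.5 |
| 32 | 31 | 1 | 20.8 | 20.6 | 25.1 |
| 32 | 3 | 32 | 6.94 | 9.80 | 10.6 |
| 32 | 31 | 32 | 0.962 | 1.487 | 1.496 |

For large $S/N$, (24) shows that (1) is too small by the factor $(D+1)a_D\in[\pi/2,2]$.

For coloured input, (1) can instead be unsafe by an unbounded factor. Take the independence model with $R=\operatorname{diag}(\sqrt N,1,\dots,1)$ and $S\ge N$. Then $\sigma^2\le2$ and $\rho\sigma^2\le2$, so $\mu_{\rm KG}\ge1/(3S)$. However, (14) gives $\mu_{\rm crit}\le2/(S\sqrt N)$.

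The independence assumption has a lasting effect of its own. For $D=3$ and $L=N$, we have $K_G=8N/7$, and (21) gives $N\mu_{\rm crit}<0.34$ for every $N$. The independence model predicts $N\mu_*(N+1)\to2\sin(\pi/18)>0.347$.

### B. Adaptation Accuracy

For Gaussian input, $M_0$ in (22) is the misadjustment of the independence model. Since $f<1/K_-$ in the stable range, its relative error is $O(1/N)$ when $r$ stays bounded away from one. Thus, for $DL\ge N-1$, the independence model predicts the steady state of a long filter well, even where it misplaces the stability boundary.

### C. Choice of Delay and Block Size

For white input, (1) depends on $D$ and $L$ only through $S$. The exact theory distinguishes between them, in the direction suggested by the simulated misadjustments in [1].

**Corollary 2.** *In the independence model, fix $R$ and $S$. Then $\mu_{\rm crit}$ strictly decreases with $D$. At any common stable step size, $M$ strictly increases with $D$.*

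*Proof.* By (18), it suffices to show that lowering $D$ strictly lowers every finite value $f(t)$. Put $s=tS$. For $D=0$ and $D=1$, the values are $t/(2-s)$ and $2t(2+s)/((2-s)(4+s))$. Both are finite exactly for $s<2$, and the second is larger.

For real $D\ge1$, lowering $D$ raises $\theta$, since $\sin\theta=s/(2D+2)$. Put $\chi=(2D+1)\theta=s\theta/\sin\theta-\theta$. Then $f=t(1+\sin\chi)/(2\cos\chi\cos\theta)$, which is finite for $\chi<\pi/2$. In that range, $\theta<\pi/(4D+2)\le\pi/6$ and $1-\theta\cot\theta\le0.35\theta^2$. Hence

$$\frac{d\chi}{d\theta}=2(D+1)(1-\theta\cot\theta)-1<-0.6.$$

So $\chi$ stays below $\pi/2$ as $D$ is lowered, and $d\ln f/d\theta=(d\chi/d\theta)/\cos\chi+\tan\theta<0$. ∎

## VI. Conclusion

When the adaptation delay covers the input memory, the learning curve, stability region and misadjustment of DBLMS are determined exactly by the input moments up to order four. For the white Gaussian delay line, the critical step size has order $1/(N+S)$ for all parameters, and its leading constant has been found for $S\gg N$. Its exact value for $DL<N-1$ is not determined here, and the constants in (23) have not been optimized.

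## Appendix A: Proof of Theorem 2

*Part (a).* Since $R=I$, the operator $\mathcal G$ acts on the lag index as the positive definite matrix $\Gamma=[\gamma_{h-j}]_{|h|,|j|\le p}$. The operator $\mathcal T$ is self-adjoint, because the $H_k$ are symmetric. Hence $\mathcal K$ is self-adjoint for the inner product $[C,C']=\langle C,\Gamma^{-1}C'\rangle$. With $a=\mu L$,

$$r(\mu)=\frac{\mu}{L}\max_{C\ne0}\frac{|\langle C,\mathcal TC\rangle|}{\langle C,(a\Gamma)^{-1}C\rangle}. \tag{A.1}$$

We use the Gohberg–Semencul formula [19]. For a stable autoregression with polynomial $1+c_1z^{-1}+\dots+c_nz^{-n}$ and unit innovation variance, the $n\times n$ covariance matrix has inverse $AA^T-BB^T$. Here $A$ and $B$ are lower triangular Toeplitz matrices with first columns $(1,c_1,\dots,c_{n-1})$ and $(c_n,\dots,c_1)$. Trailing coefficients may be zero.

Take $n=2D+2$, and let $J$ be the lower shift matrix. Then

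$$A=I-J+aJ^{D+1},\qquad B=aJ^{D+1}-J^{2D+1}.$$

The terms in $a^2$ cancel. The inverse covariance is therefore $\Delta+aE$, where $\Delta$ and $E$ do not depend on $a$, and $\mathbf y^T\Delta\mathbf y=\sum_{i<n}(y_i-y_{i+1})^2$.

Thus $a$ times the covariance matrix equals $(\Delta/a+E)^{-1}$, which is nondecreasing in $a$ in the semidefinite order. Since $p\le D$, the matrix $a\Gamma$ is one of its principal submatrices. By (A.1), $r(\mu)/\mu$ is nondecreasing. The function $r$ is continuous, and by part (b) it is positive and runs from $0$ to $\infty$. Theorem 1 now gives (a).

*Part (b).* Let $J_t$ be the $N\times N$ matrix with ones where $i-i'=t$ and zeros elsewhere. We have

$$\operatorname{Cov}(x_sx_t,x_ux_v)=\delta_{su}\delta_{tv}+\delta_{sv}\delta_{tu}+(\nu-3)\mathbb 1_{\{s=t=u=v\}}.$$

Summing over the inner matrix index gives

$$\mathbb E[U_n^2]=K_-I,\qquad\mathbb E[U_{n+t}U_n]=J_{2t}\quad(t\ne0). \tag{A.2}$$

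Let $\ell_h(t)$ count the pairs $(n,n')$ in blocks $h$ and $0$ with $n-n'=t$. Then $\sum_h\ell_h(t)=L$ and $\sum_h|h|\ell_h(t)=|t|$. For $|t|<N$, only $|h|\le p$ contribute.

Put $Y=\Gamma(\delta I)$, so that $Y_h=\gamma_hI$ and $Z=\mu^2LY$. By (A.2),

$$\mathcal KY=K_-fY+\mu^2\Gamma Q,\qquad Q_h=\gamma_h\sum_{t\ne0}\ell_h(t)J_{2t}. \tag{A.3}$$

Every $Q_h$ has zero trace. Hence $[Y,\mathcal KY]=K_-f[Y,Y]$, and $r\ge K_-f$.

Entrywise, $\sum_h|Q_h|\le L\gamma_0\sum_{t\ne0}J_{2t}$. The last sum is a zero–one matrix with at most $K_+-K_-$ ones per row. By diagonal dominance, the sequence $L\gamma_0(K_+-K_-)\delta I-Q$ has a positive semidefinite Fourier transform. Applying $\mu^2\mathcal G$ shows that $K_+fY-\mathcal KY\in\mathcal C$. By induction, $(K_+f)^qY-\mathcal K^qY\in\mathcal C$ for all $q$. Now (16) gives $r\le K_+f$.

*Part (c).* Use $C_h=\gamma_h\mathbf u\mathbf u^T$ in (A.1), where $\mathbf u=\mathbf 1/\sqrt N$. For Gaussian input,

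$$\kappa_t:=\operatorname{Cov}\big((\mathbf u^T\mathbf x_t)^2,(\mathbf u^T\mathbf x_0)^2\big)=2(1-|t|/N)_+^2.$$

Direct summation gives $\sum_t\kappa_t\ge4N/3$ and $\sum_t|t|\kappa_t=(N^2-1)/3$.

The function $h\mapsto\cos(\varphi+2h\theta)$ is concave and nonnegative on $[0,D+\frac12]$. By (8), $\gamma_h/\gamma_0\ge1-2|h|/(2D+1)\ge0$ for $|h|\le D$. Therefore

$$\frac rf\ge\frac1L\sum_{h,t}\frac{\gamma_h^2}{\gamma_0^2}\ell_h(t)\kappa_t\ge\sum_t\kappa_t\Big(1-\frac{4|t|}{(2D+1)L}\Big)\ge K_G.$$

*Part (d).* Let $\tau$ be the spectral probability measure of $\mathcal K$ at $Y$, for the inner product $[\cdot,\cdot]$. Since $[Y,Y]=N\gamma_0$, (15) becomes $M=Nf\int(1-\lambda)^{-1}d\tau$. By (A.3), $\tau$ has mean $\bar\lambda=K_-f$. Its variance is

$$\frac{\mu^4\langle Q,\Gamma Q\rangle}{N\gamma_0}\le\frac{\mu^4}{N}\Big\|\sum_h|Q_h|\Big\|_F^2\le\frac{Nf^2}{2}.$$

Expanding $(1-\lambda)^{-1}$ about $\bar\lambda$ with exact remainder gives

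$$\frac M{M_0}=1+\int\frac{(\lambda-\bar\lambda)^2}{(1-\bar\lambda)(1-\lambda)}\,d\tau.$$

As $\lambda,\bar\lambda\le r<1$, (22) follows. ∎

## Appendix B: Derivation of the Lower Bound in (23)

We use Wick's formula [20, Ch. 3]. The expectation of a product of entries of the $U_n$ and $\mathbf x_n$ is a sum over pairings of their Gaussian factors, in which the two factors of one entry of $U_n$ are never paired together. Each pairing contributes the product of its covariances. In particular, *all such expectations are nonnegative*.

**Lemma 3.** *For $0<b\le1/(50N)$,*

$$W_n:=\mathbb E\|(I+bU_n)\cdots(I+bU_1)\|_F^2\le N^2e^{66b^2Nn}.$$

*Proof.* **Diagrams.** Write $W_n=\mathbb E\operatorname{tr}[\Psi\Psi^T]$, where $\Psi$ is the product, and expand both copies of $\Psi$. Call each selected factor $bU_t$ a *vertex*. Place it in slot $2t-1$ or $2t$, according to its copy.

A vertex has two *legs*: an in-leg for its column index and an out-leg for its row index. Matrix multiplication *links* each out-leg to the in-leg of the next vertex of the same copy. The trace joins the remaining legs by at most two *end links*. Wick's formula *matches* the legs in pairs, never within a vertex.

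Links and matches form disjoint cycles. Each cycle contributes the trace of a product of matrices $\mathbb E[\mathbf x_t\mathbf x_{t'}^T]=J_{t-t'}$, one per match. This trace lies in $[0,N]$. It vanishes unless every match has $|t-t'|<N$ and the oriented time differences sum to zero. The cycles that contain end links contribute at most $N^2$ together. Call the other cycles *inner*.

**Counting inner cycles.** Build a diagram by adding vertices in slot order. Each new leg is either left open or matched to an earlier open leg. The last vertex of an inner cycle lies on it only through its in-leg, because its out-leg has an end link or a link to a later vertex.

Given the history and the copy of that vertex, the rest of the cycle is determined. One starts at the previous out-leg of that copy and follows matches and links until an open leg is reached. The new in-leg must be matched to this leg, and the zero-sum condition then fixes the time of the new vertex. So, for each history, at most two choices of slot and in-leg partner complete a nonzero inner cycle. Call these choices *special*.

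**Weights.** Suppose a vertex is added $s$ slots after the previous one, while $j$ legs are open. Give it the weight $\sqrt e\,b\,e^{-js/(4N)}$, multiplied by $N$ if the choice is special.

A nonzero diagram has as many matches as vertices, and each match spans fewer than $2N$ slots. The sum of the products $js$ equals the total span of the matches. The factors $\sqrt e$ therefore compensate for all the exponentials. Hence the value of a diagram is at most $N^2$ times the product of its weights.

Put $\varepsilon=\sqrt e\,bN<0.033$. For $j\ge2$, we have $\sum_{s\ge1}e^{-js/(4N)}\le4N/j$. There are $1$, $2j$ and $j(j-1)$ ways to match zero, one and two of the new legs. Including the special choices, the total weights of the steps from $j$ to $j+2$, $j$ and $j-2$ are at most

$$4\varepsilon/j,\qquad10\varepsilon,\qquad6(j-1)\varepsilon.$$

For even $j$, let $F(j)=(12\varepsilon)^{j/2}(j-1)!!$, with $F(0)=1$. For $j\ge2$,

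$$\frac{4\varepsilon}jF(j+2)+10\varepsilon F(j)+6(j-1)\varepsilon F(j-2)\le\Big(72\varepsilon^2+10\varepsilon+\frac12\Big)F(j)\le F(j).$$

By induction on the maximal number of steps, the continuations of any history, up to the first return to $j=0$, have total weight at most $F(j)$. The excursions from $j=0$ that start in a given slot thus have total weight at most $\sqrt e\,bF(2)=12eb^2N$. Summing over the sets of starting slots gives $W_n\le N^2(1+12eb^2N)^{2n}$, and $24e<66$. ∎

We now show that DBLMS is stable whenever there are $A$ and $0<\beta<1$ such that, with $b=A\mu$,

$$|g_k(\mu L)|\le A\beta^k\ \ (k\ge0),\qquad b\le\frac1{50N},\qquad\vartheta:=\beta^2e^{66b^2NL}<1. \tag{B.1}$$

The sequence $\bar{\mathbf v}_k$ is a combination of $g_{k+1},\dots,g_{k+D+1}$ with constant vector coefficients, so it is $O(\beta^k)$. Iterating (6), the noise-free part of $\mathbf v_k$ is

$$\mathbf v_k^0=\bar{\mathbf v}_k+\sum_{q\ge1}(-\mu)^q\sum_{0\le n_1<\dots<n_q<kL}g_{k-k_q}\cdots g_{k_2-k_1}\,U_{n_q}\cdots U_{n_1}\bar{\mathbf v}_{k_1},$$

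where $k_i$ is the block containing $n_i$. Since all the Wick expectations are nonnegative, replacing each coefficient by a bound on its modulus can only increase the second moment. Thus $\mathbb E\|\mathbf v_k^0\|^2=O(\beta^{2k}W_{kL})=O(\vartheta^k)$.

Likewise, for $n$ in block $j<k$, the coefficient of $z_n$ in $\mathbf v_k$ has second moment at most

$$b^2\beta^{2(k-j)}\,\mathbb E\|(I+bU_{kL-1})\cdots(I+bU_{n+1})\mathbf x_n\|^2\le\tfrac b2N^2\vartheta^{k-j}.$$

Here we used $(I+bU_n)^2\succeq2b\,\mathbf x_n\mathbf x_n^T$ and Lemma 3. Different noise samples give orthogonal contributions. Summing over $n$ proves stability.

Finally, let $\mu<1/(100N+L/a_D)$ and $a=\mu L$. There are three cases.

1. *$DL\ge N-1$.* Stability follows from (10) and (20).

2. *$D\ge1$ and $DL<N-1$.* Here $(2D+1)a\le0.03$. By induction, $g_{k+1}\ge(1-2a)g_k\ge0$, since the earlier inequalities give $g_{k-D}\le(1-2a)^{-D}g_k\le2g_k$. Hence $g_k$ is nonincreasing for $k>D$, and $g_{k+1}\le(1-a)g_k$ for $k>2D$. Take $\beta=1-a$ and $A=\beta^{-2D-1}\le1/0.97$. Then $b\le1/(97N)$ and $66b^2NL<a<\ln\beta^{-2}$, so (B.1) holds.

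3. *$D=0$.* Here $g_k=(1-a)^{k-1}$ for $k\ge1$, and $100\mu N<1-a/2$. Take $\beta^2=\max\{(1-a)^2,1/e\}$ and $A=1/\beta$. Then $b\le\sqrt e/(100N)$ and
$$66b^2NL<0.33e\,\big(1-(1-a)^2\big)<\ln\beta^{-2},$$
so (B.1) holds again. ∎

## Appendix C: Derivation of the Upper Bound in (23) and of (24)

*The upper bound.* We continue the iterates to negative step sizes, where their growth is easy to bound from below. The idea is related to Herman's use of subharmonicity for Lyapunov exponents [21]. We need the Remez inequality [22, Sec. 5.1]: if a real polynomial of degree at most $d$ is bounded in modulus by $1$ on a subset of measure $s$ of an interval of length $\ell$, then it is bounded on that interval by $T_d(2\ell/s-1)$, where $T_d$ is the Chebyshev polynomial.

Suppose the algorithm is stable on $(0,\bar\mu)$. Put $\zeta=e^{2/(D+1)}$, and initialize with $\mathbf v_i=\zeta^i\mathbf 1$ for $0\le i\le D$. Let $k=d(D+1)$. Let $\Pi_d(\mu)$ be the mean of the first entry of $\mathbf v_k^0$ when every input sample is increased by $c=S^{-1/2}$. By (3), $\Pi_d$ is a polynomial of degree at most $d$.

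At most $dS+N$ samples are involved. The likelihood ratio of the shifted input therefore has second moment at most $e^{d+N/S}$. By the Cauchy–Schwarz inequality,

$$|\Pi_d(\mu)|\le e^{(d+N/S)/2}\big(\mathbb E\|\mathbf v_k\|^2\big)^{1/2}. \tag{C.1}$$

Define $y>0$ by $yL(1+N/S)=\zeta^D(\zeta-1)$. Then $y\le2e^2/(N+S)$. Under the shift, $\mathbf x_n\mathbf x_n^T$ becomes

$$(I+c^2\mathbf 1\mathbf 1^T)+U_n+c(\mathbf x_n\mathbf 1^T+\mathbf 1\mathbf x_n^T).$$

At $\mu=-y$, every term in the expansion of $\Pi_d$ is nonnegative by Wick's formula. Keeping only the deterministic terms leaves a recursion whose solution is $\zeta^k\mathbf 1$. Hence $\Pi_d(-y)\ge e^{2d}$.

Fix $0<s<\bar\mu$. Since $\sup_k\mathbb E\|\mathbf v_k\|^2$ is finite at each point of $(0,\bar\mu)$, it is bounded on a subset of measure at least $s$. Apply (C.1) there, and the Remez inequality on $[-y,\bar\mu]$. This gives

$$e^{3d/2}\le C\,T_d\big(2(\bar\mu+y)/s-1\big),$$

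with $C$ independent of $d$. Letting $d\to\infty$ and then $s\to\bar\mu$ yields $\cosh(3/2)\le1+2y/\bar\mu$. Therefore

$$\bar\mu\le\frac{4e^2}{(\cosh(3/2)-1)(N+S)}<\frac{22}{N+S}.$$

*The limit (24).* The lower estimate follows from (23), since $L/a_D\ge S/2$. For $D\ge1$ and $S\ge2N$, we have $DL\ge S/2\ge N$, so Theorem 1 gives $\mu_{\rm crit}\le a_D/L$.

For $D=0$, fix $\varepsilon>0$ and suppose that $\mu_{\rm crit}L>2+\varepsilon$. For each stable $\mu$, the products of the matrices $I-\mu X_j^TX_j$ are bounded in mean square. By Hadamard's and Jensen's inequalities, the expected logarithms of their absolute determinants are bounded above. Stationarity then forces $\mathbb E\ln|\det(I-\mu X_0^TX_0)|\le0$.

Let $l_1,\dots,l_N$ be the eigenvalues of $X_0^TX_0/L$. Integrating over $a=\mu L\in(2,2+\varepsilon)$ gives

$$\mathbb E\,\frac1N\sum_i\Lambda(l_i)\le0,\qquad\Lambda(l)=\int_2^{2+\varepsilon}\ln|1-al|\,da. \tag{C.2}$$

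The function $\Lambda$ is continuous and bounded below on $[0,\infty)$, and $\Lambda(1)>0$. By (A.2), $\mathbb E\frac1N\sum_i(l_i-1)^2=(N+1)/L$. Chebyshev's inequality now contradicts (C.2) once $L/N$ exceeds a constant that depends only on $\varepsilon$. Since $a_0=2$, this proves (24). ∎
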